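# THE BEST POSSIBLE GLIVENKO–CANTELLI RATE FOR MONOTONE FUNCTIONS UNDER PLANAR LAWS WITH CONTINUOUS MARGINALS

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Let $\mu_n$ be the empirical measure of $n$ independent observations $X_1,\dots,X_n$ from a Borel probability $\mu$ on Euclidean space $E_k$, $k\ge2$. Let $\mathscr M$ consist of the Borel functions $f:E_k\to[0,1]$ which, in each variable, are either non-increasing throughout or non-decreasing throughout. Put

$$D_n=\sup_{f\in\mathscr M}\Big|\int f\,d\mu_n-\int f\,d\mu\Big|.$$

For $k=2$, DeHardt (1971) showed that $D_n\to0$ a.s. exactly when the non-atomic part of $\mu$ charges no strictly monotone graph. We ask how fast this convergence can be when $\mu$ is chosen as favorably as possible. It will be proved that there is an absolute constant $c>0$ such that

$$(*)\qquad \liminf_{n\to\infty}\frac{n^{1/2}D_n}{(\log n)^{3/4}}\ge c\quad\text{a.s.}$$

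for **every** law on $E_2$ with continuous marginals. With a constant depending on $\mu$, $(*)$ holds for every law on $E_k$ that is not carried by countably many lines parallel to the axes. In particular, $\mathscr M$ is a Donsker class for none of these laws.

For the uniform law on a square, Dudley (1982) proved that the central limit theorem fails, and Shor (1986) obtained the lower bound with exponent $3/4$. Leighton and Shor (1989) and Rhee and Talagrand (1988) proved that for this law

$$ED_n\le Cn^{-1/2}(\log n)^{3/4},\qquad n\ge2.\tag{1}$$

Thus the order in $(*)$ is best possible, and no planar law with continuous marginals, however singular, has a faster order of convergence than the uniform law. The earlier lower bounds use the geometry of Lebesgue measure. For an arbitrary law with continuous marginals, I know of no earlier lower bound of larger order than $n^{-1/2}$.

The main step is Theorem 1, a sharp inequality of Erdős–Szekeres type for every finite planar set with distinct coordinates. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

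**1. Lower sets of a finite configuration.** A *configuration* is a set $P$ of $n$ points $p=(x_p,y_p)$, no two of which have the same first coordinate or the same second coordinate. Define

$$p\prec_+q\iff x_p<x_q,\ y_p<y_q;\qquad p\prec_-q\iff x_p<x_q,\ y_p>y_q.$$

Two distinct points are comparable in exactly one of these partial orders. A *lower set* for an order is a subset which contains all predecessors of its members. Let $\mathscr A_+$ and $\mathscr A_-$ be the two families of lower sets. For a non-empty family $\mathscr A$ of subsets of $P$, put

$$b(\mathscr A)=E\max_{A\in\mathscr A}\sum_{p\in A}\varepsilon_p,$$

where the $\varepsilon_p$ are independent fair signs. Write $b_\pm=b_\pm(P)=b(\mathscr A_\pm)$.

Lemmas 1–3 construct lower sets whose intersections have nearly prescribed sizes. Lemma 4 says that the members of a family can be described economically when $b(\mathscr A)$ is small.

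LEMMA 1. *We have $b_\pm\ge n^{1/2}/4$, and an antichain for $\prec_\pm$ has at most $2b_\pm$ points.*

PROOF. Let $Z=\sum_{p\in P}\varepsilon_p$. Since $\emptyset$ and $P$ are lower sets, $b_\pm\ge E|Z|/2$. Hölder's inequality gives

$$E|Z|\ge (EZ^2)^{3/2}(EZ^4)^{-1/2},\tag{2}$$

and the right side is at least $(n/3)^{1/2}$.

Given an antichain $F$, consider the lower set generated by $\{p\in F:\varepsilon_p=1\}$. It contains no other point of $F$, and it is independent of the signs outside $F$. Its expected sum is therefore $|F|/2$. ∎

LEMMA 2. *Let $z=(z_p)_{p\in P}$ be a strictly positive probability vector. There are intervals $I_p,J_p\subset(0,1]$, open on the left and closed on the right, with endpoints depending continuously on $z$, such that:*

(i) *$R_p=I_p\times J_p$ has area $z_p$;*

(ii) *$I_p$ lies entirely to the left of $I_q$ if $p\prec_+q$, and $J_p$ lies entirely to the left of $J_q$ if $p\prec_-q$.*

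*The rectangles $R_p$ are disjoint and cover the unit square up to a null set.*

PROOF. Let $\Gamma$ be the compact convex set of vectors $a\in[0,\infty)^P$ whose sum over each $\prec_+$-chain is at most 1. The maximum of $\prod a_p^{z_p}$ on $\Gamma$ is positive. By strict concavity of the logarithm it is attained at a unique point $a$. Uniqueness, compactness and joint continuity of the product show that $a$ is continuous in $z$.

Set $h_p=z_p/a_p$. Differentiating $\sum z_p\log a_p$ in the direction of any $a'\in\Gamma$ gives

$$\sum_p h_pa'_p\le\sum_p h_pa_p=1.$$

A $\prec_-$-chain meets each $\prec_+$-chain at most once, so its indicator belongs to $\Gamma$. Hence the sum of $h$ over each $\prec_-$-chain is at most 1.

Let $\alpha_p$ be the largest sum of $a$ over a $\prec_+$-chain ending at $p$. Let $\beta_p$ be the largest sum of $h$ over a $\prec_-$-chain ending at $p$. Put

$$I_p=(\alpha_p-a_p,\alpha_p],\qquad J_p=(\beta_p-h_p,\beta_p].$$

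These intervals lie in $(0,1]$, vary continuously and satisfy (i). If $p\prec_+q$, appending $q$ to a chain shows that $\alpha_p\le\alpha_q-a_q$. The same argument applies to $\beta$, proving (ii). Every pair of points is comparable in one order, so the rectangles are disjoint. Their areas sum to 1. ∎

LEMMA 3. *Let $\nu$ be a probability on $(0,1]^2$ whose density is bounded and bounded away from zero. There are increasing families $A_s\in\mathscr A_+$ and $B_t\in\mathscr A_-$, $0<s,t\le1$, such that*

$$0\le\nu\big((0,s]\times(0,t]\big)-\frac{|A_s\cap B_t|}{n}\le\eta,\qquad\text{where }\ \eta=\frac{2(b_++b_-)}n.$$

PROOF. Suppose that the density lies between $\Lambda^{-1}$ and $\Lambda$. For the rectangles of Lemma 2, the functions $r_p(z)=z_p/\nu(R_p(z))$ are continuous and lie between the same bounds. Therefore

$$z\longmapsto\Big(r_p(z)\Big/\sum_qr_q(z)\Big)_{p\in P}$$

maps the compact convex set of probability vectors with all $z_p\ge1/(n\Lambda^2)$ continuously into itself. By Brouwer's theorem it has a fixed point. At this point the numbers $\nu(R_p)$ are all equal, and so they equal $1/n$.

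Take $A_s=\{p:I_p\subset(0,s]\}$ and $B_t=\{p:J_p\subset(0,t]\}$. These are lower sets by Lemma 2(ii). The rectangles contained in $(0,s]\times(0,t]$ are those indexed by $A_s\cap B_t$. Any other rectangle meeting this set has $s\in I_p$ or $t\in J_p$. The points with $s\in I_p$ form a $\prec_+$-antichain, and those with $t\in J_p$ form a $\prec_-$-antichain. Lemma 1 now gives the result. ∎

Tilings of this kind are known. The proof of Lemma 2 combines the entropy splitting of Csiszár et al. (1990) with the sequence-pair packing of Murata et al. (1996). Abrams and Kenyon (2017) give a related variational construction of tilings with prescribed areas, and Felsner (2014) treats areas measured by a non-uniform density.

LEMMA 4. *There is an absolute constant $K$ with the following property. For every non-empty family $\mathscr A$ of subsets of $P$, there are partitions $\Pi_r$ of $\mathscr A$ into at most $2^{2^r}$ cells, $r=0,1,\dots$, and numbers $d_r(A)\ge0$, such that*

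$$\sum_{r\ge0}2^{r/2}d_r(A)\le Kb(\mathscr A)\qquad(A\in\mathscr A)\tag{3}$$

*and, whenever $A$ and $A'$ lie in the same cell of $\Pi_r$,*

$$|A\triangle A'|\le4d_r(A)^2+Kb(\mathscr A).\tag{4}$$

PROOF. Theorem 1.1 of Bednorz and Latała (2014) provides decompositions $1_A=u_A+v_A$ in $\mathbb R^P$ such that

$$\max_A\|u_A\|_1\le Cb(\mathscr A),\qquad E\max_A\langle G,v_A\rangle\le Cb(\mathscr A),$$

where $G$ is a standard Gaussian vector. We also use the majorizing measure theorem of Talagrand (1987), in the form given in equation (1) of Bednorz and Latała. It states that a finite set $W\subset\mathbb R^P$ has partitions into at most $2^{2^r}$ cells for which

$$\max_{v\in W}\sum_{r\ge0}2^{r/2}\Delta_r(v)\le C\,E\max_{v\in W}\langle G,v\rangle.$$

Here $\Delta_r(v)$ is the Euclidean diameter of the cell containing $v$ in the $r$th partition.

Apply this to $W=\{v_A\}$, pull the partitions back to $\mathscr A$, and set $d_r(A)=\Delta_r(v_A)$. This gives (3). At a point of $A\triangle A'$, one of $|u_A-u_{A'}|$ and $|v_A-v_{A'}|$ is at least $1/2$. Hence

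$$|A\triangle A'|\le2\|u_A-u_{A'}\|_1+4\|v_A-v_{A'}\|_2^2,$$

which gives (4). ∎

**2. Lower bounds for classes of monotone functions, and their sharpness.** By the theorem of Erdős and Szekeres (1935), the sizes of the largest antichains in the two orders have product at least $n$. With Lemma 1 this gives $b_+b_-\ge n/4$. The first theorem improves this by an unbounded factor.

THEOREM 1. *Every configuration of $n$ points satisfies*

$$b_+b_-\ge c\,n(\log n)^{3/2}.$$

We shall apply Lemma 3 to a random density which carries independent signs on each of $L\asymp\log n$ scales. Good approximations to a few of the sets $A_s$ and $B_t$ would reveal too many of the signs on one scale. Each scale must therefore contribute to the sums in (3). The use of perturbations of size $L^{-1/2}$ on $L$ scales goes back to Ajtai, Komlós and Tusnády (1984) and Shor (1986).

PROOF. *Step 1: parameters.* Reflection in the first axis interchanges the orders, so assume $b_+\le b_-$. By Lemma 1 it suffices to treat $n$ larger than an absolute constant. We may also assume $b_+b_-\le n(\log n)^{3/2}$. Choose an integer $\ell\ge0$ such that $\lambda=2^\ell$ satisfies

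$$b_-/b_+\le\lambda<2b_-/b_+.$$

Lemma 1 gives $b_\pm\le4n^{1/2}(\log n)^{3/2}$ and $\lambda\le32(\log n)^{3/2}$. Put

$$L=\lfloor\tfrac18\log_2n\rfloor,\qquad\theta=\frac1{32L^{1/2}},\qquad\kappa=2^{-11}.$$

Since $2^L\le n^{1/8}$, for all sufficiently large $n$ we have

$$L\ge16,\qquad Kb_\pm\le\frac{\kappa\theta n}{\lambda2^L},\qquad4\lambda4^L\eta\le\kappa\theta.\tag{5}$$

Fix the partitions $\Pi_r^\pm$ and numbers $d_r^\pm$ supplied by Lemma 4 for $\mathscr A_\pm$.

*Step 2: a random density.* For $0\le j<L$, let $\mathscr Q_j$ be the partition of $(0,1]^2$ into congruent rectangles with $\lambda2^j$ columns and $2^j$ rows. For $Q\in\mathscr Q_j$, let $\chi_Q$ equal $1$ on the lower left and upper right quarters of $Q$, $-1$ on the other two quarters, and $0$ outside $Q$. With independent fair signs $\xi_Q$, define

$$g_j=1+\theta\sum_{Q\in\mathscr Q_j}\xi_Q\chi_Q.$$

On each member of $\mathscr Q_j$ the functions $g_0,\dots,g_{j-1}$ are constant, $g_j$ has mean 1, and $g_j^2$ has mean $1+\theta^2$. Hence, for every choice of signs,

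$$f=\prod_{i<L}g_i\qquad\text{and}\qquad f^{(j)}=\prod_{i<L,\ i\ne j}g_i$$

are probability densities, and

$$\int(f^{(j)}-1)^2=(1+\theta^2)^{L-1}-1\le e^{1/1024}-1\le\frac1{512}.\tag{6}$$

Let $\nu$ have density $f$. For each of the finitely many choices of all the signs, fix families $A_s,B_t$ as in Lemma 3. The same families will be used on every scale.

*Step 3: one scale.* Fix $8\le j<L$, and put $m=2^j$ and $N=\lambda m^2=|\mathscr Q_j|$. Call a value $s$, respectively $t$, *bad* if

$$d^+_{j-8}(A_s)^2>\frac{\kappa\theta n}{4\lambda m},\qquad\text{respectively}\qquad d^-_{j+\ell-8}(B_t)^2>\frac{\kappa\theta n}{4m}.\tag{7}$$

Fix $\sigma\in(0,1/4]$. For $0\le i<\lambda m$ and $0\le h<m$, put

$$s_i=\frac{i+\sigma}{\lambda m},\quad\bar s_i=\frac{i+\sigma+1/4}{\lambda m},\qquad t_h=\frac{h+\sigma}m,\quad\bar t_h=\frac{h+\sigma+1/4}m.$$

Let $S$ consist of the $2\lambda m$ numbers $s_i,\bar s_i$, and $T$ of the $2m$ numbers $t_h,\bar t_h$. Let $\mathscr E$ be the event that at most a fraction $1/32$ of $S$ is bad and at most a fraction $1/32$ of $T$ is bad. We claim that

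$$\Pr(\mathscr E)\le\tfrac12.\tag{8}$$

Condition on the signs of all scales other than $j$. This fixes $f^{(j)}$ and leaves a uniformly distributed vector $\xi\in\{-1,1\}^N$.

If $Q\in\mathscr Q_j$ is in column $i$ and row $h$, let $Q^*=(s_i,\bar s_i]\times(t_h,\bar t_h]$. This rectangle has area $1/(16N)$ and lies in the lower left quarter of $Q$. Thus

$$\nu(Q^*)=(1+\theta\xi_Q)\int_{Q^*}f^{(j)}.\tag{9}$$

Call $Q$ *light* if the last integral is less than $1/(32N)$. For such $Q$, the Cauchy–Schwarz inequality gives $\int_{Q^*}(f^{(j)}-1)^2\ge1/(64N)$. By (6), at most $N/8$ rectangles are light.

Define the *code* of $\xi$ as the list of the cells of $\Pi^+_{j-8}$ containing the sets $A_s$, $s\in S$, together with the cells of $\Pi^-_{j+\ell-8}$ containing the sets $B_t$, $t\in T$. The number of codes is at most

$$\big(2^{m/256}\big)^{2\lambda m}\big(2^{\lambda m/256}\big)^{2m}=2^{N/64}.\tag{10}$$

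Suppose that $\xi\in\mathscr E$ and that $\xi'$ has the same code. Primes will denote objects belonging to $\xi'$. Discard column $i$ if $s_i$ or $\bar s_i$ is bad for $\xi$, and discard rows in the same way. At most $1/16$ of the columns and $1/16$ of the rows are discarded. Together they contain at most $N/8$ rectangles.

Put $U_i=A_{\bar s_i}\setminus A_{s_i}$ and $V_h=B_{\bar t_h}\setminus B_{t_h}$. For retained columns and rows, (4), (5) and (7) give

$$|U_i\triangle U_i'|\le\frac{4\kappa\theta n}{\lambda m},\qquad|V_h\triangle V_h'|\le\frac{4\kappa\theta n}m.$$

Moreover,

$$\big||U_i\cap V_h|-|U_i'\cap V_h'|\big|\le|(U_i\triangle U_i')\cap V_h|+|U_i'\cap(V_h\triangle V_h')|.$$

The sets $V_h$ are pairwise disjoint, and so are the sets $U_i'$. The sum of the left side over retained pairs $(i,h)$ is therefore at most $8\kappa\theta n$.

By Lemma 3 and inclusion–exclusion, $\nu(Q^*)$ differs from $|U_i\cap V_h|/n$ by at most $2\eta$, and likewise with primes. Using (5), we obtain

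$$\sum_{Q\text{ retained}}|\nu(Q^*)-\nu'(Q^*)|\le8\kappa\theta+4N\eta\le9\kappa\theta.$$

By (9), a retained rectangle which is not light and has $\xi_Q\ne\xi'_Q$ contributes at least $\theta/(16N)$ to this sum. There are thus at most $144\kappa N\le N/8$ such rectangles. Allowing for the light and the discarded rectangles, $\xi$ and $\xi'$ differ in at most $3N/8$ places.

It follows from (10) that $\mathscr E$ is covered by at most $2^{N/64}$ Hamming balls of radius $3N/8$. By Hoeffding's inequality each ball has probability at most $e^{-N/32}$. The conditional probability of $\mathscr E$ is therefore at most $e^{-N/64}$. Since $N\ge4^8$, this proves (8).

*Step 4: summation over the scales.* By (8), the expected fraction of bad values in $S$ plus the expected fraction in $T$ is at least $1/64$, for each $\sigma$. If $\sigma$ is uniform on $(0,1/4]$, a uniformly chosen member of $S$ has density at most 2 on $(0,1]$. The same is true of $T$. Consequently, if $s$ and $t$ are uniform on $(0,1]$ and independent of the signs, then

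$$\Pr(s\text{ is bad})+\Pr(t\text{ is bad})\ge\frac1{128}$$

on each scale $8\le j<L$. By (7), this implies

$$E\Big[\lambda^{1/2}2^{(j-8)/2}d^+_{j-8}(A_s)+\lambda^{-1/2}2^{(j+\ell-8)/2}d^-_{j+\ell-8}(B_t)\Big]\ge\frac1{128}\cdot\frac{(\kappa\theta n)^{1/2}}{32}.$$

The random sets $A_s$ and $B_t$ do not depend on $j$. Summing over $j$ and applying (3) gives

$$K\big(\lambda^{1/2}b_++\lambda^{-1/2}b_-\big)\ge2^{-12}(L-8)(\kappa\theta n)^{1/2}\ge c\,n^{1/2}L^{3/4}.$$

By the choice of $\lambda$, the left side is at most $3K(b_+b_-)^{1/2}$. ∎

Theorem 1 can also be read as a statement about matchings. Match as many points of sign $+1$ as possible to distinct $\prec_\pm$-predecessors of sign $-1$. By the defect form of Hall's theorem, $b_\pm$ is the expected number of points of sign $+1$ left over. Thus the lower bound of order $n^{1/2}(\log n)^{3/4}$, which Shor (1986) proved for uniformly distributed points, holds in at least one of the two directions for every configuration with random signs.

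We now return to empirical measures. Call a set a *layer* if its indicator belongs to $\mathscr M$. Since $f=\int_0^11_{\{f>t\}}\,dt$, the supremum defining $D_n$ may be restricted to layers. For $k=2$, let $D_n^+$ be the supremum of $|\mu_n(F)-\mu(F)|$ over layers whose indicators are non-increasing in both variables. Define $D_n^-$ in the same way with indicators non-increasing in $x$ and non-decreasing in $y$. Taking complements shows that $D_n=\max(D_n^+,D_n^-)$.

These suprema are measurable. Indeed, when maximizing $\mu_n(F)-\mu(F)$ in a given orientation, one may replace $F$ by the union of the closed orthants generated by the observations in $F$.

For a planar law, let $H$ be the complement of the union of all horizontal and vertical lines of positive mass, and put $\rho=\mu(H)$. This is the total mass of the measure $\mu^V$ in DeHardt (1971). It equals 1 exactly when both marginals are continuous.

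THEOREM 2. *Let $\mu$ be any law on $E_2$. If $\rho n\ge8$, then*

$$ED_n^+\cdot ED_n^-\ge c\,\rho\,\frac{(\log\rho n)^{3/2}}n.$$

*Furthermore,*

$$\liminf_{n\to\infty}\frac{n^{1/2}D_n}{(\log n)^{3/4}}\ge c\rho^{1/2}\quad\text{a.s.}$$

PROOF. The observations lying in $H$ a.s. form a configuration $P$. Its size $M$ is binomial with parameters $n$ and $\rho$. Put $b_\pm(\emptyset)=0$.

Fix one of the two orders. Every lower set of $P$ is cut out by a finite union $F$ of closed quadrants of the corresponding orientation with rational vertices. Over this countable class, the standard symmetrization inequality reads

$$E\sup_F\Big|\sum_{i\le n}\varepsilon_i\big(1_F(X_i)-\mu(F)\big)\Big|\le2nED_n^\pm.$$

By Jensen's inequality, conditionally on the observations, deleting the terms with $X_i\notin H$ does not increase the left side. Removing the centering then costs at most $EM^{1/2}$. Hence

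$$Eb_\pm(P)\le2nED_n^\pm+(\rho n)^{1/2}.\tag{11}$$

The restriction of $\mu$ to $H$ has continuous marginals. Some half-plane $\{x\le a\}$ therefore has probability between $\rho/2$ and $1-\rho/2$. This half-plane occurs in both suprema $D_n^\pm$. The number of observations in it has variance $v\ge\rho n/4\ge1$ and fourth central moment at most $v+3v^2\le4v^2$. By (2),

$$nED_n^\pm\ge v^{1/2}/2\ge(\rho n)^{1/2}/4.$$

Thus (11) gives $Eb_\pm(P)\le6nED_n^\pm$.

By Chebyshev's inequality, $M\ge\rho n/2$ with probability at least $1/2$. The Cauchy–Schwarz inequality and Theorem 1 now yield

$$6n\,(ED_n^+\cdot ED_n^-)^{1/2}\ge E\big[(b_+(P)b_-(P))^{1/2}\big]\ge c(\rho n)^{1/2}(\log\rho n)^{3/4}.$$

This is the first assertion.

Changing one observation changes $D_n$ by at most $1/n$. The bounded differences inequality (McDiarmid (1989)) gives

$$\Pr\big(|D_n-ED_n|>(n^{-1}\log n)^{1/2}\big)\le2n^{-2}.$$

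Since $ED_n\ge(ED_n^+\cdot ED_n^-)^{1/2}$, the second assertion follows from the Borel–Cantelli lemma when $\rho>0$. It is trivial when $\rho=0$. ∎

DeHardt's criterion for convergence depends only on the null sets of $\mu$. The next theorem determines which collections of null sets are compatible with the rate $n^{-1/2}$.

THEOREM 3. *Let $\mu$ be a law on $E_k$, $k\ge2$.*

(a) *If $\mu$ is not carried by countably many lines parallel to the axes, then $(*)$ holds with a positive constant depending on $\mu$.*

(b) *If $\mu$ is carried by countably many such lines, then some law with the same null sets as $\mu$ satisfies $ED_n=O(n^{-1/2})$.*

PROOF. (a) Consider the points at which at least $k-1$ coordinates are atoms of the corresponding marginals. They form a countable union of lines parallel to the axes. Hence there is a pair of coordinates which, with positive probability, both avoid the atoms of their marginals. The projection of $\mu$ onto this pair has $\rho>0$. Monotone functions of these two coordinates belong to $\mathscr M$, so Theorem 2 applies.

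(b) Choose disjoint Borel sets $H_i$, each of positive mass and contained in one of the lines, whose union carries $\mu$. Multiply the restrictions of $\mu$ to these sets by positive constants so that the new masses $p_i$ satisfy $\sum p_i=1$ and $\sum p_i^{1/2}<\infty$. Denote the new law again by $\mu$.

A layer cuts out an initial or a final segment of each line. Symmetrization and Doob's $L^2$ inequality, applied in both directions along the line, give

$$E\sup_{F\text{ a layer}}|(\mu_n-\mu)(F\cap H_i)|\le8(p_i/n)^{1/2}.$$

Summing over $i$ proves (b). ∎

COROLLARY. *Under the hypothesis of Theorem 3(a), $\mathscr M$ is not a Donsker class for $\mu$, and $(n/\log\log n)^{1/2}D_n\to\infty$ a.s.*

PROOF. The limit follows from $(*)$. For a Donsker class, $n^{1/2}D_n$ would be bounded in probability. ∎

By (1) and the concentration bound above, the order in Theorems 2 and 3(a) is attained by the uniform law on a square in a coordinate plane. No claim of sharpness is made for laws on $E_k$, $k\ge3$, all of whose marginals are continuous.

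The last theorem shows that Theorem 1 is sharp throughout the range from $b_+\asymp b_-$ down to the smallest possible order $b_+\asymp n^{1/2}$.

THEOREM 4. *Let $q\ge3$ and $1\le m\le(\log q)^{3/2}$ be integers, and put $n=mq$. There is a configuration of $n$ points for which, up to absolute constants,*

$$b_+\asymp(n/m)^{1/2}(\log n)^{3/4},\qquad b_-\asymp(nm)^{1/2}(\log n)^{3/4}.$$

PROOF. By (1) and (11), there is a configuration $P_0$ of $q$ points with

$$b_+(P_0)+b_-(P_0)\le Cq^{1/2}(\log q)^{3/4}.$$

Form $P$ from $m$ translates of $P_0$, each lying entirely above and to the right of the preceding one. Points in different translates are incomparable for $\prec_-$, so $b_-(P)=mb_-(P_0)$.

A lower set for $\prec_+$ consists of some initial translates together with a lower set of the next translate. Let $Z_i$ be the largest sum of signs over a $\prec_+$-lower set of the $i$th translate. Doob's inequality gives

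$$b_+(P)\le2(mq)^{1/2}+E\max_{i\le m}Z_i.$$

Changing one sign changes $Z_i$ by at most 2, so $E\exp\{t(Z_i-EZ_i)\}\le\exp(t^2q/2)$. It follows that

$$b_+(P)\le2(mq)^{1/2}+b_+(P_0)+(2q\log m)^{1/2}\le Cq^{1/2}(\log q)^{3/4}.$$

This proves both upper bounds. Each lower bound follows from Theorem 1 and the other upper bound. ∎
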